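\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{myDef}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title{\LARGE\bf A Short Proof of Resilient Consensus\\
under Adversarial Spreading Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Wang, Ishii, Bonnet, and D\'efago showed that a mean subsequence reduced (MSR) algorithm attains resilient consensus on dense directed graphs when malicious agents spread according to a susceptible-infected-recovered (SIR) model with reproduction number between one and two and limited heterogeneity. This paper gives a short, self-contained proof of their two theorems for noncomplete graphs, which concern a static and a dynamic policy. The main observation is that their pruning rule leaves every agent with a majority of all values in the network. Any two agents thus average a common value, and the disagreement contracts in every round. One inequality for the discrete-time epidemic then serves both policies. As in the original analysis and the work it relies on, the averaging weights are bounded away from zero, just-cured agents count as infected, and the sampling period and the initial outbreak are small. We give explicit thresholds for the last two conditions.
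\end{abstract}

\begin{IEEEkeywords}
Resilient consensus, multi-agent systems, mobile malicious agents, MSR algorithms, SIR model.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

When faults are contagious, as with computer viruses or rumors, both the number and the identities of the misbehaving agents in a network change over time. The healthy agents must then decide how much of the received information to discard. If they discard too little, corrupted values enter their states. If they discard too much, they may fail to agree.

Wang, Ishii, Bonnet, and D\'efago \cite{Wang} modeled this situation with two layers. An SIR process determines how many agents are malicious, and the remaining agents run an MSR algorithm. Local policy makers announce parameters that both slow the epidemic and set the number of discarded values. The main results, Theorems~5.1 and~5.2 of \cite{Wang}, give degree conditions for resilient consensus on noncomplete graphs under static and dynamic announcements, respectively.

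In this paper, we prove both theorems from one counting argument. The pruning number $F_i$ of an agent with in-degree $d_i$ in a network of $n$ agents is required in \cite{Wang} to be less than $d_i/2-n/4$. Written as
\[
  d_i-2F_i>n/2,
\]
this says that the agent retains a majority of all $n$ values. Since two majorities intersect, every two agents average a common value.

\emph{Related works:}
Algorithms that remove extreme values before averaging go back to \cite{Dolev,Kieckhafer}. They were analyzed on noncomplete graphs in \cite{LeBlanc} and under mobile faults on complete graphs in \cite{Bonomi,Tseng}.

The closest work, and the only proof of the two theorems known to us, is \cite{Wang} together with \cite{Mobile}. That proof has three components. Consensus is imported from \cite[Theorem~3.1]{Mobile}, which is proved by converting the degree bound into a condition on subgraphs and then making a case analysis on two level sets of the states. For the static policy, the continuous-time peak formula of \cite{Kermack} is used as an approximation. For the dynamic policy, the rise and fall of the epidemic are analyzed separately.

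The tools used here are classical. That a common term in every two averages forces contraction is the idea of Dobrushin's ergodicity coefficient \cite{Dobrushin}. It is stated for consensus on nonsplit graphs in \cite[Theorem~2]{Charron}, and stochastic matrices are applied to trimmed averages in \cite{Vaidya}. Finding a value shared by two trimmed lists is also a known device in approximate agreement; see, e.g., \cite{Tseng}. Our epidemic inequality is a one-sided, discrete-time form of the first integral in \cite{Kermack}. What we add is the observation that these ideas apply directly to the design of \cite{Wang}. No result from the literature is needed in the proofs.

\emph{Contributions:}
First, we replace the consensus analysis by the majority argument. It needs no auxiliary graph condition and no case distinction, and the pruning numbers may vary over agents and time. With weights at least $\alpha>0$, the disagreement shrinks by the factor $1-\alpha$ per round, compared with $1-\alpha/2$ in \cite{Mobile}. Second, we replace the two epidemic analyses by one inequality that holds for the discrete-time model itself. It turns the informal assumptions of \cite{Wang}, a small sampling period and $S(0)\approx1$, into explicit thresholds. Under such thresholds it also shows that the dynamic policy never runs out of admissible parameters.

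\emph{Outline:}
Section~\ref{sec:problem} describes the model. Section~\ref{sec:agents} treats consensus in the agent layer. Section~\ref{sec:results} bounds the epidemic and proves the two theorems. Section~\ref{sec:conclusion} concludes the paper.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Preliminaries on Graphs}

The network is a directed graph without self-loops on $\mathcal V=\{1,\dots,n\}$. Agent~$i$ receives values from its set $\mathcal N_i$ of in-neighbors. We write $d_i=|\mathcal N_i|$ and $d_{\min}=\min_i d_i$. The agents are partitioned into subgroups $\mathcal V_1,\dots,\mathcal V_m$, which may be singletons.

\subsection{First Layer with the SIR Spreading Process}

The susceptible, infectious, and recovered fractions start from nonnegative values of sum one, with $S(0)>0$. They evolve as
\begin{equation}\label{eq:sir}
\begin{split}
 S(k+1)&=S(k)-b(k)\beta S(k)I(k)\Delta T,\\
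 R(k+1)&=R(k)+\gamma I(k)\Delta T,\\
 I(k+1)&=1-S(k+1)-R(k+1).
\end{split}
\end{equation}
Here $\beta,\gamma>0$ are the transmission and recovery rates, $\Delta T>0$ is the sampling period, and $b(k)\in[0,1]$ is the transmission reduction parameter. Throughout, we assume $R_0=\beta/\gamma>1$ and $\beta\Delta T\le1$, so that all three fractions stay in $[0,1]$. We abbreviate
\[
  \varepsilon=1-1/R_0 .
\]

\subsection{Second Layer of the Multi-agent Network}

Let $\mathcal I(k)$ be the set of infectious agents at time $k$. We require only $|\mathcal I(k)|\le nI(k)$, which allows for rounding; equality is assumed in \cite{Wang}. The local infection ratio of subgroup~$s$ is
\begin{equation}\label{eq:local}
  I_s(k)=\frac{|\mathcal U_s\cap\mathcal I(k)|}{|\mathcal U_s|},
  \qquad \mathcal U_s=\bigcup_{i\in\mathcal V_s}\mathcal N_i .
\end{equation}
The heterogeneity is bounded by a constant $\overline w$, that is,
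\begin{equation}\label{eq:w}
  |I_s(k)-I(k)|\le\overline w\quad\text{for all $s$ and $k$}.
\end{equation}
The policy maker of subgroup~$s$ announces $b_s(k)\in[0,1]$, and $b(k)$ is any number between $\min_s b_s(k)$ and $\max_s b_s(k)$.

At time $k$, each agent~$i$ sends the same real value $x_i(k)$ to all its out-neighbors. The values of infectious agents are arbitrary. The agents outside $\mathcal I(k)$ are called \emph{regular}. Following \cite[Section~3.3]{Wang}, a \emph{cured} agent, which has resumed the algorithm but may still hold a corrupted value, is counted in $\mathcal I(k)$ for that round. Thus every agent that is regular at time $k+1$ has computed $x_i(k+1)$ by the algorithm below.

\section{Resilient Consensus in the Agent Layer}
\label{sec:agents}

\subsection{Resilient Consensus}

Let $\overline x(k)$ and $\underline x(k)$ be the largest and smallest values of the regular agents at time $k$, and let $V(k)=\overline x(k)-\underline x(k)$.

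\begin{myDef}
(\emph{Resilient consensus})
The regular agents reach resilient consensus if, for all initial values and all admissible sets and behaviors of the infectious agents, the following hold:
\begin{enumerate}
\item Safety: $[\underline x(k),\overline x(k)]\subset[\underline x(0),\overline x(0)]$ for all $k$.
\item Consensus: $V(k)\to0$ as $k\to\infty$.
\end{enumerate}
\end{myDef}

\begin{algorithm}\label{alg}
In round $k$, a regular or cured agent~$i$ with pruning number $F_i(k)\ge0$ proceeds as follows.
\begin{enumerate}
\item It sorts its own value and those of its in-neighbors, breaking ties arbitrarily. A cured agent may omit its own value.
\item It removes the $\lfloor F_i(k)\rfloor$ largest and the $\lfloor F_i(k)\rfloor$ smallest entries. Let $\mathcal M_i(k)\subset\mathcal V$ be the set of agents whose values are retained.
\item It sets $x_i(k+1)=\sum_{j\in\mathcal M_i(k)}a_{ij}(k)x_j(k)$, where the weights sum to one and are at least $\alpha$.
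\end{enumerate}
\end{algorithm}

Here $\alpha>0$ is a constant; for equal weights one can take $\alpha=1/n$. This lower bound is not written out in \cite{Wang}. It is a hypothesis of the result of \cite{Mobile} invoked there, and it cannot be dropped (see Section~\ref{sec:discussion}). For integer $F_i(k)$, the algorithm is that of \cite{Wang}. We also allow real $F_i(k)$ because the design intervals below need not contain an integer.

\subsection{The Majority Argument}

\begin{lemma}\label{lem:majority}
Suppose that for all $i$ and $k$,
\begin{equation}\label{eq:key}
  |\mathcal I(k)|\le F_i(k)<\frac{d_i}{2}-\frac n4 .
\end{equation}
Then the regular agents using Algorithm~\ref{alg} reach resilient consensus, and
\begin{equation}\label{eq:rate}
  V(k)\le(1-\alpha)^kV(0).
\end{equation}
\end{lemma}

\noindent\textit{Proof}:
Regular agents exist at all times since $|\mathcal I(k)|<n/4$. At most $|\mathcal I(k)|\le\lfloor F_i(k)\rfloor$ values exceed $\overline x(k)$, so agent~$i$ removes all such values from its list. The same holds for values below $\underline x(k)$. Hence every retained value lies in $[\underline x(k),\overline x(k)]$, and safety follows.

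Let $i$ and $j$ be regular at time $k+1$. We have $|\mathcal M_i(k)|\ge d_i-2F_i(k)>n/2$, and likewise for $j$. So there is an agent $\ell\in\mathcal M_i(k)\cap\mathcal M_j(k)$. Both averages give it weight at least $\alpha$, and thus
\begin{equation}\label{eq:pair}
\begin{split}
  x_i(k+1)&\le\alpha x_\ell(k)+(1-\alpha)\overline x(k),\\
  x_j(k+1)&\ge\alpha x_\ell(k)+(1-\alpha)\underline x(k).
\end{split}
\end{equation}
Subtracting gives $V(k+1)\le(1-\alpha)V(k)$.
\hfill$\square$

\smallskip
The agent~$\ell$ may well be infectious. Its value cancels because it is the same for both receivers.

\section{Resiliency Results for Noncomplete Graphs}
\label{sec:results}

Under both policies of \cite{Wang}, agent $i\in\mathcal V_s$ chooses
\begin{equation}\label{eq:F}
  F_i(k)\in\Bigl[\bigl(1-b_s(k)\bigr)\frac n2,\ \frac{d_{\min}}2-\frac n4\Bigr).
\end{equation}
This interval is nonempty exactly when
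\begin{equation}\label{eq:feasible}
  b_s(k)>\frac32-\frac{d_{\min}}n .
\end{equation}
The upper bound in \eqref{eq:key} is built into \eqref{eq:F}. Hence Lemma~\ref{lem:majority} applies as soon as
\begin{equation}\label{eq:goal}
  2I(k)\le1-b_s(k)\quad\text{for all $s$ and $k$}.
\end{equation}

One bound on the epidemic will serve both policies. For $c\in[1/R_0,1]$, let
\[
  I_{\max}(c)=1-\rho+\rho\ln\rho,\quad\text{where }\rho=\frac1{cR_0}\le1 .
\]

\begin{lemma}\label{lem:peak}
Let $c\in[1/R_0,1]$. If $b(t)\le c-\beta I(t)\Delta T$ at all times $t<k$, then
\[
  I(k)\le I_{\max}(c)+\ln\frac1{S(0)} .
\]
\end{lemma}

\noindent\textit{Proof}:
For $t<k$, put $y=\beta I(t)\Delta T$. Since $c\le1$ and $e^{-u}\le1-u+u^2$ for $u\ge0$,
\[
  1-b(t)y\ge1-cy+y^2\ge e^{-cy}.
\]
By \eqref{eq:sir}, it follows that $S(t+1)\ge S(t)e^{-cy}>0$, while $R(t+1)=R(t)+\rho cy$. So $R+\rho\ln S$ does not decrease up to time $k$, and $R(k)+\rho\ln S(k)\ge\rho\ln S(0)$. Therefore
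\begin{align*}
  I(k)&=1-S(k)-R(k)\\
      &\le1-S(k)+\rho\ln S(k)+\rho\ln\frac1{S(0)} .
\end{align*}
The function $z\mapsto1-z+\rho\ln z$ has its maximum $I_{\max}(c)$ at $z=\rho$. As $\rho\le1$, the claim follows.
\hfill$\square$

\subsection{Protocol for the Static Policy}

Assume $\overline w<\varepsilon/2$, and define $b^*\in(1/R_0,1)$ by
\begin{equation}\label{eq:bstar}
  2\bigl(I_{\max}(b^*)+\overline w\bigr)=1-b^* .
\end{equation}
There is exactly one solution. Indeed, $I_{\max}$ is continuous and strictly increasing from $I_{\max}(1/R_0)=0$, so the left side is smaller than the right at $1/R_0$ and larger at $1$.

The design of \cite{Wang} takes $d_{\min}>(3/2-b^*)n$ and constant announcements
\begin{equation}\label{eq:static}
  b_s(k)\equiv b_{s0}\in\Bigl(\frac32-\frac{d_{\min}}n,\ b^*\Bigr).
\end{equation}
The interval in \eqref{eq:static} is then nonempty, and so is that in \eqref{eq:F}, by \eqref{eq:feasible}. If $R_0<2$, then $b^*>1/2$ and the degree threshold is below $n$. Let $\eta=b^*-\max_s b_{s0}>0$.

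The next result is \cite[Theorem~5.1]{Wang}. Condition \eqref{eq:small} quantifies its standing assumptions that $\Delta T$ is small and $S(0)\approx1$.

\begin{theorem}\label{thm:static}
Let $R_0\in(1,2)$, $\overline w<\frac12(1-\frac1{R_0})$, and $d_{\min}>(3/2-b^*)n$. Choose the parameters by \eqref{eq:static} and \eqref{eq:F}, and suppose that
\begin{equation}\label{eq:small}
  \beta\Delta T\le\eta,\qquad \ln\frac1{S(0)}\le\overline w+\frac\eta2 .
\end{equation}
Then the regular agents using Algorithm~\ref{alg} reach resilient consensus at the rate \eqref{eq:rate}.
\end{theorem}

\noindent\textit{Proof}:
At all times, $b(t)\le b^*-\eta\le b^*-\beta I(t)\Delta T$. Lemma~\ref{lem:peak} with $c=b^*$, together with \eqref{eq:small} and \eqref{eq:bstar}, gives
\[
  2I(k)\le2I_{\max}(b^*)+2\overline w+\eta=1-\max_s b_{s0}.
\]
This is \eqref{eq:goal}, so Lemma~\ref{lem:majority} applies.
\hfill$\square$

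\subsection{Protocol for the Dynamic Policy}

Under the dynamic policy, the announcements satisfy
\begin{equation}\label{eq:dynamic}
  b_s(k)\in\bigl[0,\ 1-2I_s(k)-2\overline w\bigr].
\end{equation}
The design of \cite{Wang} takes $R_0\in(1,2)$, $\overline w<\frac1{2R_0}-\frac14$, and
\begin{equation}\label{eq:degree}
  d_{\min}>\Bigl(\frac32+2\overline w-\frac1{R_0}\Bigr)n
  =\Bigl(\frac12+\varepsilon+2\overline w\Bigr)n .
\end{equation}
The bound on $\overline w$ keeps this threshold below $n$.

The first part of the next result is \cite[Theorem~5.2]{Wang}. The second part shows that, when $S(0)\approx1$, the required parameters exist at every time.

\begin{theorem}\label{thm:dynamic}
Let $R_0\in(1,2)$ and $\overline w<\frac1{2R_0}-\frac14$, and let \eqref{eq:degree} hold.
\begin{enumerate}
\item If the parameters satisfy \eqref{eq:dynamic} and \eqref{eq:F} at all times, then the regular agents using Algorithm~\ref{alg} reach resilient consensus at the rate \eqref{eq:rate}.
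\item Suppose that $\ln(1/S(0))\le\varepsilon/8$ and that \eqref{eq:dynamic} held before time $k$. Then \eqref{eq:dynamic} and \eqref{eq:F} can be met at time $k$, in particular with $b_s(k)=1-2I_s(k)-2\overline w$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof}:
1) By \eqref{eq:w} and \eqref{eq:dynamic}, we have $b_s(k)\le1-2I(k)$. This is \eqref{eq:goal}, so Lemma~\ref{lem:majority} applies.

2) In the same way, $b(t)\le1-2I(t)\le1-\beta I(t)\Delta T$ for $t<k$. We apply Lemma~\ref{lem:peak} with $c=1$, for which $\rho=1-\varepsilon$. Using $\ln(1-\varepsilon)\le-\varepsilon-\varepsilon^2/2$ and $\varepsilon<1/2$, we get
\[
  I(k)\le\frac{\varepsilon^2}2+\frac{\varepsilon^3}2+\frac\varepsilon8
      <\frac\varepsilon2\Bigl(\frac12+\varepsilon\Bigr).
\]
Since $|\mathcal U_s|\ge d_{\min}>(1/2+\varepsilon)n$, \eqref{eq:local} yields $I_s(k)<\varepsilon/2$. By \eqref{eq:degree},
\[
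  1-2I_s(k)-2\overline w>1-\varepsilon-2\overline w>\frac32-\frac{d_{\min}}n>0 .
\]
Thus the stated $b_s(k)$ satisfies both \eqref{eq:dynamic} and \eqref{eq:feasible}.
\hfill$\square$

\subsection{Discussion}
\label{sec:discussion}

The proofs are now complete, and we add three remarks.

\emph{Hypotheses:}
Two assumptions of \cite{Wang} were not used. One is the local homogeneity assumption $|\mathcal N_i\cap\mathcal I(k)|\le d_iI_s(k)$. The other is the condition $f_w(3/2-d_{\min}/n)<0$ in its static design. On the other hand, the static policy needs some restriction on the initial state, because its pruning numbers are fixed without regard to $I(0)$. The thresholds in \eqref{eq:small} involve $\eta$ because \eqref{eq:bstar} leaves no slack when $\overline w=0$.

The lower bound on the weights cannot be dropped either. Take a complete graph in which half of the agents hold $0$ and half hold $1$, and let the infectious agents keep their values. Under \eqref{eq:key}, every agent retains some entries equal to its own value. If it may put zero weight on all other entries, no state ever changes.

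\emph{The dynamic peak:}
The proof in \cite{Wang} rests on the bound $I(k)<\varepsilon/2$ in its Lemma~4.2. We did not need this bound, but it also has a short proof. From \eqref{eq:sir} and $b(k)S(k)\le1-2I(k)$,
\[
  \frac\varepsilon2-I(k+1)\ge\Bigl(\frac\varepsilon2-I(k)\Bigr)\bigl(1-2\beta I(k)\Delta T\bigr),
\]
so the bound persists once it holds at $k=0$. When $\overline w=0$, the condition $I(0)<\varepsilon/2$ is therefore enough for part~2 of Theorem~\ref{thm:dynamic}. When $\overline w>0$, combining this bound with \eqref{eq:w} gives only $I_s(k)<\varepsilon/2+\overline w$, which is why we used Lemma~\ref{lem:peak}.

\emph{Complete graphs:}
A variant of Lemma~\ref{lem:majority} allows heavier pruning. Let the pruning numbers be integers $F_i\ge|\mathcal I(k)|$, and let every agent include its own value in its list. Suppose that the lists of any two agents $i$ and $j$, possibly equal, have more than $F_i+F_j$ senders in common. Taking $i=j$ shows that every agent retains a value, and safety follows as before. Moreover, some common sender~$\ell$ is neither among the $F_i$ lowest entries of~$i$ nor among the $F_j$ highest entries of~$j$. Then $i$ retains a value at most $x_\ell(k)$ and $j$ retains a value at least $x_\ell(k)$, so \eqref{eq:pair} and \eqref{eq:rate} still hold.

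On a complete graph, this condition reads $n>2\max_iF_i$, as in \cite[Proposition~3.1]{Mobile}. On a general graph, it follows if $d_i\ge F_i+\lfloor n/2\rfloor$ for all $i$. The latter threshold appears for adversaries at fixed agents in \cite{Lee}.

\section{Conclusion}
\label{sec:conclusion}

We have derived the noncomplete-graph theorems of \cite{Wang} from two elementary facts. The sets of retained values are majorities and hence intersect, and $R+\rho\ln S$ is monotone along the sampled epidemic when the transmission is suitably reduced. The majority argument uses the density of the network in an essential way. Networks with in-degrees well below $n/2$, on which the simulations of \cite{Wang} also succeed, remain outside its scope.

\end{document}
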